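# Global minimizers of the graph Fourier basis problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study orthonormal bases that contain the constant vector and have least total directed variation on a weighted graph. Such bases serve as graph Fourier bases, and existing algorithms guarantee at most stationarity. We determine the global minimizers on large graphs that satisfy a square-root isoperimetric inequality and two regularity conditions, and are undirected or nearly balanced. Every minimizer is the image of the standard basis under one Householder reflection, so it consists of spikes rather than waves. The result covers almost all graphs and digraphs, hypercubes, and tori of dimension at least three. For regular undirected graphs the isoperimetric inequality is the only hypothesis, and its constant is a sharp threshold: below it, the problem is NP-hard.

**Key words.** graph Fourier basis, Stiefel manifold, total variation, isoperimetric inequality, NP-hardness

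## 1. Introduction

Let $\mathcal G$ be a connected, possibly directed graph on $\mathcal V=\{1,\dots,N\}$, with weights $w_{ij}\ge0$ and $w_{ii}=0$. Our subject is the nonsmooth and nonconvex problem

$$
\begin{cases}\displaystyle\min_{Z=[z_1,\dots,z_{N-1}]}\ \vec F(Z):=\sum_{m=1}^{N-1}\sum_{i,j=1}^N w_{ij}\,[z_m(j)-z_m(i)]_+\\[2pt] \text{s.t. }\ Z^\top Z=I_{N-1},\quad Z^\top\mathbf 1=0,\end{cases}\tag{1.1}
$$

whose optimal value we denote by $\mathrm{OPT}$. Sardellitti, Barbarossa and Di Lorenzo [14] define the graph Fourier basis as a solution of (1.1) together with $\mathbf 1/\sqrt N$. The problem is also the main application of the smoothing algorithms of Zhu, Huang, Yang and Li [16].

### 1.1. The shape of an optimal basis

Computed solutions of (1.1) tend to be constant on clusters of the graph [13], but they need not be close to optimal. On the unit-weight path with 8 vertices, the Haar basis has value $3+15/\sqrt2\approx13.61$. The six values reported in [16] for the path of that size all exceed $18$. We therefore ask: *which basis does (1.1) actually define?*

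The answer involves the following bases. Let $P=I-\mathbf 1\mathbf 1^\top/N$. For $v\in\mathcal V$ and $\tau=\pm1$, let $H^{v,\tau}$ have the columns

$$
h_p=P(e_p+\kappa e_v),\quad p\ne v,\qquad\text{where }\ \kappa=\frac{\tau}{\sqrt N-\tau}.\tag{1.2}
$$

These are the images of the $e_p$ under the reflection that sends $e_v$ to $\tau\mathbf 1/\sqrt N$. A *Householder basis* is any matrix obtained from some $H^{v,\tau}$ by permuting columns and changing their signs. Each of its columns is within $O(N^{-1/2})$ of a signed coordinate vector.

### 1.2. Existing results

Related work falls into three groups.

**Algorithms.** In [14], problem (1.1) is treated by the splitting method of [12] and the augmented Lagrangian method of [6]. The authors of [14] note that the resulting vectors can be excessively sparse, and they propose a balanced variant for this reason. The manifold proximal gradient method [5] and the smoothing methods of [16] also apply. None of these methods certifies global optimality.

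**Sequential minimization.** Yang, Qi, Huang and Huang [15] minimize the $\ell_1$ variation one vector at a time and prove that the $k$th vector takes at most $k$ values. Their experiments show that this basis need not minimize the sum of the variations. Their structure theory thus concerns a different problem.

**Nonlinear spectra.** The $\ell_1$-Fiedler value of Andrade and Dahl [1] is NP-hard to compute, as are the next two min–max values introduced by Fernández Goycoolea [9]. These quantities use an $\ell_1$ normalization and have no orthogonality constraints between vectors.

We know of no earlier determination of the global minimizers of (1.1) on an infinite family of graphs, and of no hardness result for it.

### 1.3. Our contributions

Consider first an undirected graph with minimum degree $\delta$ and degree sum $\mathrm{vol}$. Let $\gamma$ be the largest number such that
$$
\mathrm{cut}(S)\ge\gamma\,\delta\sqrt{|S|(1-|S|/N)}\qquad\text{for }2\le|S|\le N-2 .
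$$
Suppose the graph is regular, $\gamma\ge1+\epsilon$ and $N\ge C\epsilon^{-8}$. We prove that
$$
\mathrm{OPT}=\mathrm{vol}+\delta(\sqrt N-2),
$$
and that the minimizers are exactly the bases $H^{v,-1}$, up to order and signs. The graph Fourier basis then does not depend on the edges at all.

Theorem 4.5 gives the general result. It covers irregular graphs under two further conditions, and digraphs with nearly balanced cuts. It rests on a global linear growth bound, in the spirit of weak sharp minima [4]. The threshold $\gamma=1$ cannot be lowered: for every $\epsilon>0$, the problem is NP-hard on regular graphs with $\gamma\ge1-\epsilon$ (Theorem 6.1). The concentration of the basis vectors on single vertices needs no square-root isoperimetry (Theorem 3.3).

Our starting point is the familiar proof, by $|t|\ge t^2$, that signed permutations minimize the entrywise $\ell_1$ norm on the orthogonal group. Two obstacles arise here. Differences across edges can exceed 1, and orthogonality to $\mathbf 1$ forces a correction of order $\sqrt N$ that must be found exactly. We also use the classical coarea argument linking isoperimetric and Sobolev inequalities [7, 8].

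### 1.4. Notations

We write $x(i)$ for the entries of $x\in\mathbb R^N$, $x^\pm$ for its positive and negative parts, and $\|x\|$ for its Euclidean norm. The indicator of $S$ is $1_S$, and $u_p=Pe_p$. Note that $\|P1_S\|^2=|S|(1-|S|/N)$. A vector is *centered* if at most $N/2$ of its entries are positive and at most $N/2$ are negative. Subtracting a median centers any vector.

We assume $N\ge9$. The letters $c,C$ denote positive constants that may change from line to line. They, and the meaning of "$N$ large", depend only on the parameters $\theta,K$ of Definition 2.1 (only on $\theta$ in Section 3).

### 1.5. Organization

Section 2 collects basic identities and upper bounds. Section 3 proves localization, and Section 4 identifies the minimizers. Section 5 treats regular graphs and examples, Section 6 proves hardness, and Section 7 concludes.

## 2. Preliminaries on graph variation

Put
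$$
a_{ij}=\tfrac12(w_{ij}+w_{ji}),\qquad d_i=\sum_ja_{ij},\qquad b(j)=\tfrac12\sum_i(w_{ij}-w_{ji}).
$$
Let $\delta=\min_i d_i$, $\mathrm{vol}=\sum_id_i$, $a(p,S)=\sum_{j\in S}a_{pj}$ and $\mathrm{cut}(S)=\sum_{p\notin S}a(p,S)$. Define
$$
T(x)=\sum_{i<j}a_{ij}|x(i)-x(j)|,\qquad Q(x)=\sum_{i<j}a_{ij}(x(i)-x(j))^2,\qquad \Phi=T-Q .
$$
Let $T_p$ be the part of $T$ coming from the edges that avoid $p$. For any matrix $X$, let $F(X)$ be the sum of $T$ over its columns. Since $[t]_+=(|t|+t)/2$,
$$
\vec F(Z)=F(Z)+\sum_m\langle b,z_m\rangle.\tag{2.1}
$$
We always have $b\perp\mathbf 1$, and $b=0$ for undirected graphs.

**Definition 2.1.** With $S$ ranging over the nonempty proper subsets of $\mathcal V$, set
$$
\lambda=\min_S\frac{\mathrm{cut}(S)}{\|P1_S\|},\qquad \gamma=\min_{2\le|S|\le N-2}\frac{\mathrm{cut}(S)}{\delta\,\|P1_S\|},\qquad \beta=\max_S\frac{|\langle b,1_S\rangle|}{\mathrm{cut}(S)} .
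$$
For fixed $\theta<1/3$ and $K\ge1$, we consider two conditions:

- **(A)** $a(p,S)\le\theta\,\mathrm{cut}(S)$ whenever $|S|\le N/2$ and $p\notin S$.
- **(B)** $d_p\le K\lambda$ for every $p$.

**Lemma 2.2.** *For $x\in\mathbb R^N$ the following statements hold.*

1. *$T(x)=\int_{\mathbb R}\mathrm{cut}(\{x>t\})\,dt$ and $Px=\int_{\mathbb R}P1_{\{x>t\}}\,dt$. Consequently $T(x)=T(x^+)+T(x^-)$, $T(x)\ge\lambda\|Px\|$ and $|\langle b,x\rangle|\le\beta T(x)$.*
2. *$Q(x)\le\sqrt2\,\|x\|\,T(x)$.*
3. *If $x\perp\mathbf 1$ and $x-t\mathbf 1$ is centered, then $|t|\le\|x\|/\sqrt N$.*
4. *If (A) holds, $x$ is centered and $x(p)=0$, then $\sum_ja_{pj}|x(j)|\le\theta T(x)$.*

*Proof.* Item 1 follows from the layer-cake formula. Item 2 follows from $|x(i)-x(j)|\le\sqrt2\|x\|$. For Item 3, the entries of $x-t\mathbf 1$ sum to $-Nt$, and at most $N/2$ of them have either strict sign. Hence $N^2t^2\le\frac N2(\|x\|^2+Nt^2)$. For Item 4, apply (A) to $\{x>t\}$ and $\{x<-t\}$, and integrate over $t>0$. ∎

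Every feasible $Z$ satisfies $ZZ^\top=P$. Its rows therefore have norm less than 1, and
$$
\sum_m(z_m(i)-z_m(j))^2=2\qquad(i\ne j).\tag{2.2}
$$
Summing (2.2) over the edges gives
$$
F(Z)=\mathrm{vol}+\sum_m\Phi(z_m).\tag{2.3}
$$

**Proposition 2.3.** *The following statements hold.*

1. *$H^{v,\tau}$ is feasible, $h_p(v)=\tau/\sqrt N$, and $\sum_ph_p=\tau\sqrt N\,u_v$. Moreover,*
$$
F(H^{v,-1})=\mathrm{vol}+d_v(\sqrt N-2)<F(H^{v,+1})=\mathrm{vol}+d_v\Big(\sqrt N-\frac2{\sqrt N-1}\Big).
$$
2. *If $v\in S\subsetneq\mathcal V$ and $s=|S|$, then some feasible $Z$ has*
$$
F(Z)\le\mathrm{vol}+\mathrm{cut}(S)\sqrt{N/s}+d_v(\sqrt s-2).
$$

*Proof.* Since $(1+\kappa)^2=N\kappa^2$, the $h_p$ are orthonormal. The next two identities follow from $(N-1)\kappa=1+\tau\sqrt N$. We have $T(h_p)=d_p+|\kappa|d_v$ if $\tau=-1$, and $T(h_p)=d_p+\kappa(d_v-2a_{pv})$ if $\tau=1$. Summing proves Item 1.

For Item 2, take the columns
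$$
P\Big(e_p-\frac{1_S}{\sqrt{sN}+s}\Big)\quad(p\notin S),\qquad e_p-\frac{e_v}{\sqrt s+1}-\frac{1_S}{s+\sqrt s}\quad(p\in S\setminus\{v\}).
$$
The first family is orthonormal by the same computation, and its members are constant on $S$. The second is the Householder basis of the zero-sum vectors supported on $S$. So $Z$ is feasible. By the triangle inequality,
$$
F(Z)\le\mathrm{vol}-d_v+(\sqrt{N/s}-1)\,\mathrm{cut}(S)+(\sqrt s-1)d_v+\mathrm{cut}(S).\qquad∎
$$

## 3. Localization of nearly optimal bases

Throughout this section we assume (A). Call a unit vector $z\perp\mathbf 1$ *peaked* if $|z(p)|>143/144$ for some $p$, its *peak*. Otherwise call it *flat*. In view of (2.3), we bound $\Phi$ from below in both cases.

**Lemma 3.1.** *Let $z\perp\mathbf 1$ be a unit vector, $p\in\mathcal V$, $f=z-u_p$ and $\alpha_j=f(p)-f(j)$. Choose $t$ so that $f-t\mathbf 1$ is centered, and write $f-t\mathbf 1=\mu e_p+E$ with $E(p)=0$. Then:*

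1. *$-\|f\|^2\le\mu\le1/N$.*
2. *$\Phi(z)\ge T_p(f)-Q(f)-\sum_ja_{pj}\alpha_j$, with equality if all $\alpha_j\ge-1$.*
3. *If $z(p)>143/144$, then $\Phi(z)\ge T(f)/6-2d_p/N$.*

*Proof.* The equation $\|u_p+f\|=1$ gives $f(p)=\frac1{2N}-\frac12\|f\|^2$. Also $|t|\le\|f\|/\sqrt N\le\frac1{2N}+\frac12\|f\|^2$. Since $\mu=f(p)-t$, Item 1 follows.

On edges avoiding $p$, the vectors $z$ and $f$ have the same differences. On an edge $\{p,j\}$ we have $z(p)-z(j)=1+\alpha_j$, and $|1+\alpha_j|-(1+\alpha_j)^2\ge-\alpha_j-\alpha_j^2$. This proves Item 2.

The vector $E$ is centered and $\alpha_j=\mu-E(j)$ for $j\neq p$. By Lemma 2.2(4) and $-\mu\ge|\mu|-2/N$,
$$
\Phi(z)\ge(1-2\theta)T(E)+|\mu|d_p-\frac{2d_p}N-Q(f)\ge\frac{T(f)}3-\frac{2d_p}N-Q(f).
$$
If $z(p)>143/144$, then $\|f\|^2\le2-2z(p)<1/72$. Lemma 2.2(2) gives $Q(f)\le T(f)/6$, which proves Item 3. ∎

**Lemma 3.2.** *For $N$ large, every flat vector satisfies $\Phi(z)\ge c\,T(z)$.*

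*Proof.* Let $x=z-t\mathbf 1$ be centered, so that $|t|\le N^{-1/2}$. Put $T_\pm=T(x^\pm)$, and rescale the weights so that $T_++T_-=1$. Define nonnegative vectors $q,k,k'$ by
$$
q(i)=\sum_ja_{ij}\big([x^+(i)-x^+(j)]_++[x^-(i)-x^-(j)]_+\big),
$$
$$
k(i)=1_{\{x>0\}}(i)\sum_ja_{ij}x^-(j),\qquad k'(i)=1_{\{x<0\}}(i)\sum_ja_{ij}x^+(j).
$$
The vector $q$ has mass $T_+$ on $\{x>0\}$, mass $T_-$ on $\{x<0\}$, and none elsewhere. Hence $\|q\|_1=1$ and $\|q\|^2\le1-2T_+T_-$. We have $\|k\|_1\le T_-$, and $\|k\|_\infty\le\theta T_-$ by Lemma 2.2(4). The same bounds hold for $k'$ with $T_+$.

Let $J=\sum_{i,j}a_{ij}x^+(i)x^-(j)=\langle|x|,k\rangle=\langle|x|,k'\rangle$. Then
$$
Q(x)=Q(x^+)+Q(x^-)+2J\le\langle|x|,q\rangle+2J=\langle|x|,g\rangle,
$$
where $g=q+2T_+k+2T_-k'$. Since $T_+T_-\le1/4$, we have $\|g\|_1\le2$ and
$$
\|g\|^2\le\|q\|^2+4\theta T_+T_-+8\theta T_+^2T_-^2\le\|q\|^2+3\theta(1-\|q\|^2).
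$$
Put $\eta=\Phi(z)+2N^{-1/2}$. Then $\langle|z|,g\rangle\ge Q(x)-2N^{-1/2}=1-\eta$, and so
$$
\big\||z|-g\big\|^2+(1-3\theta)(1-\|q\|^2)\le2\eta .
$$
As $\|g\|_\infty\ge\|q\|_\infty\ge\|q\|^2$, we obtain
$$
\frac{143}{144}\ge\|z\|_\infty\ge1-\frac{2\eta}{1-3\theta}-\sqrt{2\eta}.
$$
Thus $\eta\ge c$, and $\Phi(z)\ge c/2$ for $N$ large. ∎

Because the rows of a feasible $Z$ have norm less than 1, distinct peaked columns have distinct peaks. Let $\Pi$ be the set of peaks, and let $v\notin\Pi$. The function $F$ ignores the order and signs of the columns. We may therefore make every peak entry positive, and index the columns as $z_p$, $p\ne v$, so that each peaked column is indexed by its peak. We then say that $Z$ is *labelled with pivot $v$*.

**Theorem 3.3.** *Assume (A), and let $N$ be large. Every feasible $Z$ labelled with pivot $v$ satisfies*
$$
\sum_{p\notin\Pi}d_p+\sum_{p\ne v}T(z_p-u_p)\le C\Big(F(Z)-\mathrm{vol}+\frac{3\,\mathrm{vol}}N\Big).
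$$
*In particular, for a minimizer on an undirected graph, the vertices that are not peaks carry at most a fraction $C/\sqrt N$ of the volume.*

*Proof.* Let $D=\sum_{p\in\Pi}T(z_p-u_p)+\sum_{p\notin\Pi\cup\{v\}}T(z_p)$. By (2.3), the two lemmas and the triangle inequality,
$$
\mathrm{vol}-\frac{2\,\mathrm{vol}}N+cD\le F(Z)\le\sum_{p\in\Pi}d_p+D.
$$
Hence $\sum_{p\notin\Pi}d_p\le D+2\,\mathrm{vol}/N$, and the left side of the assertion is at most $3D+4\,\mathrm{vol}/N$. The first inequality above bounds this as required. The last claim follows from Proposition 2.3(1). ∎

## 4. Exact solution of problem (1.1)

In this section we assume (A) and (B), take $N$ large, and scale the weights in the proofs so that $\lambda=1$. Then $1/2\le d_p\le K$ and $\|Px\|\le T(x)$. For $Z$ labelled with pivot $v$, put
$$
f_p=z_p-u_p,\qquad\rho_p=T(f_p),\qquad y=\sum_{p\ne v}z_p .
$$
Note that $\|y\|^2=N-1$ and $\langle z_p,y\rangle=1$.

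We first use orthogonality to remove most of the linear term in Lemma 3.1(2). Define
$$
\Psi_p(f)=T_p(f)-Q(f)-a_{pv}\big(f(p)-f(v)\big).
$$

**Lemma 4.1.** *There is a constant $r_0\in(0,1)$ with the following property. For every labelled $Z$ there are numbers $\Theta_p$ such that $\sum_{p\ne v}\Theta_p\le F(Z)-\mathrm{vol}$ and*

1. *$\Theta_p\ge c\rho_p-C/N$ for all $p\neq v$;*
2. *$\Theta_p=\Psi_p(f_p)$ if $\rho_p\le r_0$.*

*In particular, $\sum_p\rho_p\le C(F(Z)-\mathrm{vol})+C$.*

*Proof.* For $j\ne p$ let $\alpha_{pj}=z_p(p)-z_p(j)-1$. By (2.2) and Cauchy–Schwarz, $\alpha_{pj}+\alpha_{jp}\le0$ when $p,j\ne v$. Let $\chi$ be the projection of $\mathbb R$ onto $[-\ell,\ell]$, with $\ell\in(0,1)$ chosen below, and set
$$
\Theta_p=\Phi(z_p)+\sum_{j\ne p,v}a_{pj}\chi(\alpha_{pj}).
$$
Since $\chi$ is odd and nondecreasing, $\chi(\alpha_{pj})+\chi(\alpha_{jp})\le0$. So (2.3) gives $\sum_p\Theta_p\le F(Z)-\mathrm{vol}$.

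Apply Lemma 3.1 to $z_p$, and use $|\alpha-\chi(\alpha)|\le|\alpha|$ and Lemma 2.2. With constants independent of $\ell$, we get
$$
\Theta_p\ge(1-2\theta)T(E)-|\mu|d_p-Q(f_p)\ge\rho_p/3-C\rho_p^2-C/N.
$$
This proves Item 1 when $\rho_p\le r_1$, for a constant $r_1\in(0,1)$.

Lemmas 3.1(3) and 3.2 give $\Phi(z_p)\ge c_1\rho_p-C/N$ for every $p$, with a constant $c_1\in(0,1)$. For flat columns this uses $\rho_p\le T(z_p)+K\le(1+K)T(z_p)$. Take $\ell=c_1r_1/(2K)$. Then $|\Theta_p-\Phi(z_p)|\le c_1r_1/2$, which proves Item 1 when $\rho_p>r_1$.

Finally, let $r_0=\ell/2$. If $\rho_p\le r_0$, then $|\alpha_{pj}|\le\sqrt2\rho_p\le\ell$. The equality case of Lemma 3.1(2) gives Item 2. ∎

### 4.1. Analysis of the column sum

The vector $y$ has norm about $\sqrt N$, whereas $\sum_{p\ne v}u_p=-u_v$ has norm less than 1. The perturbations $f_p$ must make up the difference. The next result shows that, up to a small error, $F(Z)-\mathrm{vol}$ pays for the variation of $y$.

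**Proposition 4.2.** *If $Z$ is labelled and $F(Z)\le\mathrm{vol}+2K\sqrt N$, then there is $y^*\perp\mathbf 1$ with*
$$
\|y^*-y\|\le CN^{3/8},\qquad T(y^*)\le F(Z)-\mathrm{vol}+CN^{3/8}.
$$

*Proof.* By Lemma 4.1, $\sum_p\rho_p\le C\sqrt N$. Let $I=\{p\ne v:\rho_p\le N^{-1/4}\}$. Then $|\mathcal V\setminus I|\le CN^{3/4}$ and $\sum_I\rho_p^2\le CN^{1/4}$. Using Lemma 4.1(2) on $I$ and $\Theta_p\ge-C/N$ elsewhere, we get
$$
\sum_{p\in I}T_p(f_p)\le F(Z)-\mathrm{vol}+CN^{1/4}.\tag{4.1}
$$

For $p\in I$ write $f_p=\mu_pu_p+PE_p$ as in Lemma 3.1. Then $T_p(E_p)=T_p(f_p)$ and $\sum_I|\mu_p|\le CN^{1/4}$. Lemma 2.2 gives $T(E_p)\le\frac32\rho_p$ and $\|E_p\|_\infty\le2N^{-1/4}$. We have
$$
y-\sum_{p\in I}f_p=\sum_{p\notin I\cup\{v\}}z_p-P1_{\mathcal V\setminus I},
$$
and the $z_p$ are orthonormal. Therefore
$$
\Big\|y-P\sum_{p\in I}E_p\Big\|\le CN^{3/8}.\tag{4.2}
$$

In the representation $E_p=\int_0^\infty(1_{\{E_p>t\}}-1_{\{E_p<-t\}})\,dt$, let $E_p'$ collect the level sets with more than $N^{1/4}$ elements, and let $E_p''$ collect the others. The coarea formula for $T_p$ gives
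$$
T_p(E_p')+T_p(E_p'')\le T_p(f_p).\tag{4.3}
$$
Each of these level sets $S$ has $|S|\le N/2$, so $\mathrm{cut}(S)\ge\sqrt{|S|/2}$. The large ones satisfy $a(p,S)\le K\le CN^{-1/8}\mathrm{cut}(S)$. The small ones satisfy $|S|\le CN^{1/8}\mathrm{cut}(S)$. Put $\xi=\sum_IE_p''$. Integrating, and summing over $p\in I$, we find
$$
\sum_IT(E_p')\le\sum_IT_p(E_p')+CN^{3/8},\qquad\|\xi\|_1\le CN^{5/8}.\tag{4.4}
$$

Let $\xi^\circ(i)=\operatorname{sign}(\xi(i))\,[\,|\xi(i)|-1]_+$. Both $\|\xi-\xi^\circ\|^2$ and the size of the support of $\xi^\circ$ are at most $\|\xi\|_1$. So the edges meeting this support have total weight at most $CN^{5/8}$. On each such edge,
$$
|\xi^\circ(i)-\xi^\circ(j)|\le|\xi(i)-\xi(j)|\le\sum_{p\in I\setminus\{i,j\}}|E_p''(i)-E_p''(j)|+4N^{-1/4}.
$$
Hence $T(\xi^\circ)\le\sum_IT_p(E_p'')+CN^{3/8}$. By (4.1)–(4.4), the vector $y^*=P(\sum_IE_p'+\xi^\circ)$ has both required properties. ∎

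**Corollary 4.3.** *Under (A) and (B), for $N$ large, every feasible $Z$ satisfies*
$$
F(Z)\ge\mathrm{vol}+\lambda(\sqrt N-CN^{3/8}).
$$

*Proof.* We may assume that Proposition 4.2 applies. Then $T(y^*)\ge\|y^*\|\ge\sqrt N-CN^{3/8}$. ∎

### 4.2. Linear growth around the Householder bases

We now remove the error term, first when $y$ is close to the column sum of some $H^{v,\tau}$.

**Proposition 4.4.** *There is a constant $\zeta\in(0,1/4)$ with the following property. Suppose $Z$ is feasible, its peak entries are positive, and its column sum satisfies $\|y-\tau\sqrt Nu_v\|\le\zeta\sqrt N$. Then $Z$ can be labelled with pivot $v$, and for $H=H^{v,\tau}$,*
$$
F(Z)\ge F(H)+c\,F(Z-H).
$$

*Proof.* Let $r\le r_0/2$ be a small constant, fixed at the end. The constants $c,C$ below do not depend on $r$. Put $\zeta=r^2$ and assume $N^{-1/2}\le r^2$. Write $y_0=\tau\sqrt Nu_v$. Every column $z$ of $Z$ satisfies
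$$
z(v)=\frac{\tau}{\sqrt N}\langle z,y_0\rangle=\frac{\tau}{\sqrt N}\big(1-\langle z,y-y_0\rangle\big).\tag{4.5}
$$
Thus $|z(v)|\le2r^2$, and $v$ is not a peak. Label $Z$ with pivot $v$, and set
$$
g_p=z_p-h_p,\quad\sigma_p=T(g_p),\quad s_p=g_p(v),\quad R=\sum_p\sigma_p=F(Z-H),\quad Y=\|y-y_0\| .
$$
Let $I=\{p\ne v:\sigma_p\le r\}$, and let $I^c$ be the set of the other column indices. Then $|I^c|\le R/r$.

*Step 1: the entries at the pivot.* Since $y-y_0=\sum_pg_p$, we have $Y\le\min(R,r^2\sqrt N)$. By (4.5), $s_p=-\tau\langle z_p,y-y_0\rangle/\sqrt N$. Parseval's identity gives $\sum_ps_p^2=Y^2/N$. Since $\|y\|=\|y_0\|$, we also have $|\sum_ps_p|=Y^2/(2\sqrt N)$. Therefore
$$
\sum_p|s_p|\le Y,\qquad\max_p|s_p|\le r^2\min(1,R),\qquad\Big|\sum_{p\in I}s_p\Big|\le r^2R+r^2|I^c|\le2rR.\tag{4.6}
$$

*Step 2: columns in $I^c$.* By Lemma 3.1(2), $\Phi(h_p)=\Psi_p(\kappa u_v)$ for every $p\neq v$. Both $|\Phi(h_p)|$ and $|\rho_p-\sigma_p|$ are at most $CN^{-1/2}$. For $p\in I^c$ we have $N^{-1/2}\le r\sigma_p$, so Lemma 4.1(1) gives
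$$
\Theta_p-\Phi(h_p)\ge c\sigma_p-Cr\sigma_p.\tag{4.7}
$$

*Step 3: columns in $I$.* Here $\rho_p\le r+CN^{-1/2}\le r_0$, so $\Theta_p=\Psi_p(\kappa u_v+g_p)$. Center $g_p$, and write
$$
g_p-t\mathbf 1=\mu_pe_p+\nu_pe_v+G_p,\qquad G_p(p)=G_p(v)=0 .
$$
Then $G_p$ is centered and $|t|\le\sigma_p/\sqrt N$. The equation $\|h_p+g_p\|=\|h_p\|$ reads $g_p(p)+\kappa s_p=-\|g_p\|^2/2$, and $|s_p|\le\|g_p\|\le\sigma_p$. Hence
$$
|\mu_p|\le Cr\sigma_p,\qquad|\nu_p-s_p|\le r\sigma_p.\tag{4.8}
$$
Since $\kappa$ has sign $\tau$, on an edge $\{v,j\}$ with $j\ne p$ we have
$$
|\kappa+\nu_p-G_p(j)|-|\kappa|\ge\tau\nu_p-|G_p(j)|.
$$
By Lemma 2.2(4), the edges avoiding both $p$ and $v$ carry at least $(1-2\theta)T(G_p)$ of the variation of $G_p$. One more application of that lemma gives
$$
T_p(\kappa u_v+g_p)-T_p(\kappa u_v)\ge(1-3\theta)T(G_p)+\tau(d_v-a_{pv})\nu_p .
$$
Moreover,
$$
Q(\kappa u_v+g_p)-Q(\kappa u_v)\le2|\kappa|\sigma_p+\sqrt2\sigma_p^2\le Cr\sigma_p,
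$$
and $g_p(p)-g_p(v)=\mu_p-\nu_p$. Together with (4.8), these estimates yield
$$
\Theta_p-\Phi(h_p)\ge(1-3\theta)T(G_p)+\tau d_vs_p-2a_{pv}|s_p|-Cr\sigma_p.\tag{4.9}
$$

*Step 4: summation.* Let $R'=\sum_IT(G_p)+\sum_{I^c}\sigma_p$. Sum (4.7) and (4.9), and use (4.6) together with (2.3) for $H$. The result is
$$
F(Z)-F(H)\ge cR'-CrR .
$$
It remains to compare $R$ with $R'$. For $p\in I$ we have $g_p=\mu_pu_p+\nu_pu_v+PG_p$. By (4.6) and (4.8),
$$
Y=\Big\|\sum_pg_p\Big\|\le R'+\sum_I|\mu_p|+\Big|\sum_I\nu_p\Big|\le R'+CrR.
$$
Consequently
$$
R\le R'+K\sum_I(|\mu_p|+|\nu_p|)\le R'+KY+CrR\le(1+K)R'+CrR .
$$
So $F(Z)-F(H)\ge(c-Cr)R$, and a small enough $r$ completes the proof. ∎

On an undirected graph, Proposition 4.4 shows that every Householder basis is a strict local minimizer. Those with $\tau=+1$ are never global minimizers. We can now prove the main theorem.

**Theorem 4.5.** *For $\theta<1/3$ and $K\ge1$ there are $c_*,C_*>0$ with the following property. Let $0<\epsilon\le1/2$, and let $\mathcal G$ satisfy (A), (B), $\gamma\ge1+\epsilon$ and $N\ge C_*\epsilon^{-8}$.*

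1. *For every feasible $Z$ there is a Householder basis $H$ with*
$$
F(Z)\ge F(H)+c_*\epsilon\,F(Z-H).
$$
2. *If $\beta<c_*\epsilon$, every global minimizer of (1.1) is a Householder basis.*
3. *If $\mathcal G$ is undirected, then $\mathrm{OPT}=\mathrm{vol}+\delta(\sqrt N-2)$. Up to the order and signs of the columns, the global minimizers are exactly the $H^{v,-1}$ with $d_v=\delta$.*

*Proof.* We first prove Item 1. Label $Z$, and put $X=F(Z)-\mathrm{vol}-\delta(\sqrt N-2)$.

Suppose that $X\ge\zeta\epsilon\sqrt N/4$. Take $H=H^{v^*,-1}$ with $d_{v^*}=\delta$, so that $X=F(Z)-F(H)$. Match the columns of $Z$ and $H$ that have equal indices, and match the remaining pair if there is one. By Lemma 4.1,
$$
F(Z-H)\le\sum_p\rho_p+C\sqrt N\le C(X+\sqrt N)\le CX/\epsilon ,
$$
as required.

Now suppose that $X<\zeta\epsilon\sqrt N/4$. Proposition 4.2 gives a vector $y^*$ with
$$
T(y^*)/\delta-\|y^*\|\le\zeta\epsilon\sqrt N/2+CN^{3/8}.\tag{4.10}
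$$
In Lemma 2.2(1), separate the level sets of size $1$ and $N-1$ from the others. This gives $y^*=t_1u_i-t_2u_j+g$ with $i\ne j$ and $t_1,t_2\ge0$. The definition of $\gamma$ implies
$$
T(y^*)/\delta\ge t_1+t_2+(1+\epsilon)\|g\| .
$$
On the other hand,
$$
\|y^*\|\le\sqrt{t_1^2+t_2^2}+\|g\|\le t_1+t_2-\tfrac12\min(t_1,t_2)+\|g\| .
$$
So the left side of (4.10) is at least $\epsilon(\min(t_1,t_2)+\|g\|)$. For some $v\in\{i,j\}$ it follows that
$$
\operatorname{dist}(y,\mathbb Ru_v)\le\big(\zeta/2+C\epsilon^{-1}N^{-1/8}\big)\sqrt N .
$$
Since $\|y\|=\|\sqrt Nu_v\|$, one of the two signs $\tau$ satisfies
$$
\|y-\tau\sqrt Nu_v\|\le\sqrt2\operatorname{dist}(y,\mathbb Ru_v)\le\zeta\sqrt N,
$$
provided $C_*$ is large. Proposition 4.4 now gives Item 1. In both cases we undo the reordering and sign changes in $Z$ and $H$ simultaneously.

By Item 1, (2.1) and Lemma 2.2(1),
$$
\vec F(Z)-\vec F(H)\ge(c_*\epsilon-\beta)F(Z-H).
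$$
Since $F(Z-H)>0$ unless $Z=H$, this proves Item 2. Item 3 follows from Item 2 and Proposition 2.3(1). ∎

In the setting of Item 2, the column $\pm h_p$ costs $T(h_p)\pm(b(p)+\kappa b(v))$. Comparing the $2N$ pairs $(v,\tau)$, with the best sign for each column, solves (1.1) in $O(N^2)$ arithmetic operations.

## 5. Regular graphs and examples

We call $\mathcal G$ *regular* if all the $d_p$ are equal. For such graphs, conditions (A) and (B) follow from the isoperimetric inequality.

**Proposition 5.1.** *If $\mathcal G$ is regular, $\gamma\ge1$, and $N$ exceeds an absolute constant, then (A) and (B) hold with $\theta=0.32$ and $K=1$.*

*Proof.* Scale the degrees to 1. Then $\lambda\ge1$, which is (B). Applying $\gamma\ge1$ to pairs gives $2-2a_{ij}\ge\sqrt2-o(1)$, so $a_{ij}\le0.293$.

Let $s=|S|\le N/2$, $p\notin S$ and $x=a(p,S)$. Then $x\le\min(1,0.293s)$, and
$$
\mathrm{cut}(S)=2x-1+\mathrm{cut}(S\cup\{p\})\ge2x-1+\sqrt{\min(s+1,5)}-o(1).
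$$
The resulting bound on $x/\mathrm{cut}(S)$ increases with $x$. For $s=1,2,3$ and $s\ge4$ it is at most $0.293$, $0.308$, $0.319$ and $0.310$, respectively. ∎

**Corollary 5.2.** *Every global minimizer of (1.1) is a Householder basis in each of the following cases. In the undirected cases, the conclusion of Theorem 4.5(3) holds.*

1. *With probability tending to 1 as $N\to\infty$, when the weights $w_{ij}\in[0,1]$ are independent and $\mathbb Ew_{ij}=\mathbb Ew_{ji}\ge q$ for a fixed $q>0$. For undirected graphs, independence refers to unordered pairs.*
2. *The hypercube of dimension $D$, for all large $D$.*
3. *The torus $\mathbb Z_L^D$, for fixed $D\ge3$ and all large $L$.*

*Proof.* By complementation it suffices to examine sets of size $s\le N/2$.

For Item 1, Hoeffding's inequality [11] shows that each of $\mathrm{cut}(S)$ and $\langle b,1_S\rangle$ deviates from its mean by more than $s\sqrt{N\log N}$ with probability at most $2N^{-2s}$. By a union bound, with high probability $\mathrm{cut}(S)\ge qsN/3$ for all $S$, and $\beta=o(1)$. This gives (A) with $\theta=1/4$ and (B) with $K=3/q$. If $s\ge36/q^2$, then $\mathrm{cut}(S)\ge2\delta\sqrt s$. If $2\le s<36/q^2$, then $\mathrm{cut}(S)\ge s(\delta-s)\ge1.4\,\delta\sqrt s$. Thus $\gamma\ge1.4$.

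For Item 2, Harper's inequality [10] states that $\mathrm{cut}(S)\ge s(D-\log_2s)$. The function $\sqrt s\,(1-\log_2s/D)$ is log-concave in $\log s$, so its minimum on $[2,2^{D-1}]$ is at an endpoint. Hence $\gamma\ge1.2$ for $D\ge8$.

For Item 3, Bollobás and Leader [2] prove that
$$
\mathrm{cut}(S)\ge\min_{1\le k\le D}2k\,s^{1-1/k}L^{D/k-1}.\tag{5.1}
$$
Divide by $2D\sqrt s$. For $s\ge2$ the term $k=D$ is then at least $2^{1/6}$, and the other terms tend to infinity with $L$, uniformly in $s$. So $\gamma\ge2^{1/6}$. Items 2 and 3 now follow from Proposition 5.1 and Theorem 4.5. ∎

Item 1 includes complete graphs, almost all graphs and almost all digraphs. It also includes dense stochastic block models, whose communities are therefore invisible in the optimal basis.

For $D=2$, inequality (5.1) gives only $\gamma\ge1$. Proposition 5.1, Corollary 4.3 and Proposition 2.3(1) still yield
$$
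\mathrm{OPT}(\mathbb Z_L^2)=4N+4\sqrt N+O(N^{3/8}).
$$

## 6. Hardness below the threshold

By Proposition 2.3(2), a small set with $\mathrm{cut}(S)<\delta\sqrt{|S|}$ makes a cheaper pivot than a vertex once $N$ is large enough. We show that detecting such a set is hard.

**Theorem 6.1.** *Fix $\epsilon>0$, and consider undirected graphs with all $d_p=1$ and $\gamma\ge1-\epsilon$. It is NP-hard to distinguish between*
$$
\mathrm{OPT}=N+\sqrt N-2\qquad\text{and}\qquad\mathrm{OPT}\le N+\sqrt N-N^{1/3}.
$$
*This holds even for rational weights whose denominators are polynomially bounded in $N$. In particular, (1.1) is NP-hard, and so is deciding whether a given strict local minimizer fails to be global.*

*Proof.* We reduce from minimum bisection of cubic graphs, which is NP-complete [3]. An instance is a cubic graph on a set $U$ of $2m$ vertices, together with an integer $0\le k<3m$. Let $e(A)$ count the edges leaving $A\subseteq U$. The question is whether some $A$ has $|A|=m$ and $e(A)\le k$. We may assume that $m$ is large.

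*Construction.* Let $N=m^{42}$ and $\omega=1/(72m^4)$. Partition $\mathcal V$ into $U$, a set $\mathcal C$ of size $m^2-m$, and the remainder $\mathcal B$. Assign the weights as follows.

- Each edge of the cubic graph has weight $\omega$.
- Each vertex of $U$ spreads the weight $\frac{1-3\omega}2-\frac1{4m}$ evenly over $\mathcal C$, and the weight $\frac{1-3\omega}2+\frac1{4m}$ evenly over $\mathcal B$.
- A total weight $\omega(3m-k-\frac12)$ is spread evenly over the pairs in $\mathcal C\times\mathcal B$.
- Each of $\mathcal C$ and $\mathcal B$ carries a complete graph with equal weights, chosen so that all degrees are 1.

All individual weights tend to 0 as $m\to\infty$. Each vertex of $\mathcal C\cup\mathcal B$ sends weight at most $0.1$ outside its own part. For $A\subseteq U$ with $|A|=m+j$, the set $S_A=\mathcal C\cup A$ satisfies
$$
|S_A|=m^2+j,\qquad\mathrm{cut}(S_A)=m+\frac j{2m}+\omega\Big(e(A)-k-\frac12\Big).\tag{6.1}
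$$

*Reduction to the sets $S_A$.* Let $\gamma_0=\min_A\mathrm{cut}(S_A)/\sqrt{|S_A|}$. We claim that $\gamma\ge\min(1.2,\gamma_0)$. Take $S$ with $2\le|S|\le N-2$. After passing to the complement, we may assume that $S$ contains at most half of $\mathcal B$.

Suppose that $S$ also contains at most half of $\mathcal C$. Then each of its vertices sends weight at least $0.45$ out of $S$. So $\mathrm{cut}(S)\ge0.45|S|\ge1.2\sqrt{|S|}$ if $|S|\ge8$. If $|S|<8$, then $\mathrm{cut}(S)\ge0.9|S|\ge1.2\sqrt{|S|}$.

Otherwise let $A=S\cap U$ and $n=|S\triangle S_A|$. The edges inside $\mathcal C$ and inside $\mathcal B$ contribute at least $0.45n$ to $\mathrm{cut}(S)$, and nothing to $\mathrm{cut}(S_A)$. The contributions of the other edges to the two cuts differ by at most $0.1n$. Thus $\mathrm{cut}(S)\ge\mathrm{cut}(S_A)+0.35n$, while $\sqrt{|S|}\le\sqrt{|S_A|}+0.1n$. The claim follows.

*The two cases.* Since $|j|\le m$, formula (6.1) gives
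$$
\mathrm{cut}(S_A)-\sqrt{|S_A|}\ge\frac{j^2}{12m^3}+\omega\Big(e(A)-k-\frac12\Big).\tag{6.2}
$$
The last term is at least $-3m\omega=-1/(24m^3)$. So $\gamma\ge1-\epsilon$ for every instance with $m$ large.

In a no-instance, the right side of (6.2) is at least $\omega/2$, both when $j=0$ and when $j\ne0$. Hence $\gamma\ge1+1/(288m^5)$. For $m$ large we have $N\ge C_*(288m^5)^8$. Proposition 5.1 and Theorem 4.5 then give $\mathrm{OPT}=N+\sqrt N-2$.

In a yes-instance, some $S_A$ has size $m^2$ and cut at most $m-\omega/2$. By Proposition 2.3(2),
$$
\mathrm{OPT}\le N+\sqrt N-\frac{m^{16}}{144}+m\le N+\sqrt N-N^{1/3}.
$$

Finally, all instances have $\gamma\ge1-o(1)$. The proof of Proposition 5.1 therefore gives (A) with $\theta=0.32$ and (B) with $K=2$. By Proposition 4.4, $H^{v,-1}$ is a strict local minimizer in both cases. It is global exactly in the no-instances. ∎

## 7. Conclusion

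On a broad class of large graphs, the basis of least total variation is the standard basis corrected by one reflection. For regular undirected graphs, $\gamma=1$ separates a range in which the problem has this closed-form solution from a range in which it is NP-hard. These results give instances with known global solutions for nonsmooth optimization over the Stiefel manifold. They also show that, on such graphs, a computed basis with cluster structure cannot be a global minimizer.

We have not optimized the constants, and the theorems do not reach graphs as small as those tested in [16]. The exact minimizers remain unknown for the two-dimensional torus, for paths and cycles, and for strongly unbalanced digraphs.
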